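\documentclass[a4paper,10pt,number,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Minimum Energy Estimates Enclose the Optimal Filter\\ of Stochastic Compartmental Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear Gaussian systems, the minimum energy estimate equals the conditional mean. We prove a counterpart for positive systems whose noise comes from the independent random motion of discrete units. The systems are discrete-time compartmental networks observed by counters, with Poisson inflows and arbitrary feedback from the counts to the inflows. The energy is a relative entropy. We assume that every reading has a Poisson component and that every injected unit can escape being counted. The conditional mean of the current state, which is \#P-hard to compute, then lies elementwise between two minimum energy estimates, obtained by raising and by lowering every nonzero reading by one. This holds for every network size, horizon and measurement record, and neither shift can be reduced. The two cost-to-come functions bound the posterior tails of nonnegative linear functionals, with no prefactor. If the Poisson components have mean at least $N$ and the escape probabilities are at least $\delta$, the unshifted estimate is within a factor $1+1/(\delta N)$ of the conditional mean in every compartment. A sparse value iteration gives valid bounds at every iterate. Estimation with a linear cost, when its solution is unique, is recovered in the limit of rare disturbances. The results are applied to an irrigation network with over-reading gauges.
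\end{abstract}

\end{frontmatter}

\section{Introduction}
A state can be estimated by averaging over all explanations of the data, or by selecting the cheapest one. The first approach gives the conditional mean, which is optimal in mean square but rarely computable. The second gives the minimum energy estimate of Mortensen~\cite{Mortensen}, which solves a deterministic control problem. For linear Gaussian systems both are the Kalman filter~\cite{Willems}. For other systems the usual link is asymptotic: the minimum energy describes the exponential rate of the posterior as the noise vanishes~\cite{Hijab}.

For positive systems, the search for a scalable analogue of linear quadratic Gaussian theory is ongoing~\cite{Ohlin}. Gurpegui Ram\'on~\cite{Source} recently proposed a minimum energy estimator with a linear cost and with coupled, state-dependent process and measurement disturbances. It leads to a vector costate and a sparse Luenberger gain in place of a Riccati equation. The disturbance model is motivated in part by the fluctuations of reaction networks and compartmental models, but the theory is deterministic, and its relation to filtering under random noise is left open in~\cite{Source}. The underlying question is whether a sparse deterministic estimator can be trusted to do the work of the optimal filter on a large network.

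Filtering of randomly moving populations has been studied along several lines. Haasler, Ringh, Chen and Karlsson~\cite{Haasler} estimate ensemble flows by minimizing a relative entropy, and related programs are used in water networks~\cite{Mascherpa}. Our energy is of this type. Its justification in~\cite{Haasler} is a large-population approximation of the log-probability of a flow, with an error that grows with the dimension. Poisson approximate filters~\cite{Whitehouse} cover nonlinear compartmental models and are justified in the large-population limit. Local particle filters have dimension-free errors under mixing assumptions~\cite{RvH}, and filters of finite Markov chains can be bracketed under stochastic ordering assumptions~\cite{KR}. For the related problem of data association, belief propagation is known to converge, and its accuracy is assessed in~\cite{WL} by experiment. Markov chain methods approximate matching probabilities to any accuracy, at a cost polynomial in the number of individual units~\cite{JS}. We are not aware of an earlier comparison between a minimum energy estimator and the exact filter of such a population that is uniform in the network, the horizon and the data.

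We consider compartmental networks observed by counters, under the two positivity conditions of Assumption~\ref{ass}. The contributions are the following.
\begin{enumerate}[C1]
\item Let $\hat x[z]$ be the minimum energy estimate of the current state $x(T)$ for readings $z$. Let $y^\pm$ be the record $y$ with each nonzero reading changed by $\pm1$. We prove that
\[
\hat x[y^+]\;\le\;\E[x(T)\mid y]\;\le\;\hat x[y^-]
\]
elementwise, and that both shifts are sharp (Section~\ref{sec:encl}).
\item We show that the cost-to-come functions for $y^\pm$ bound the posterior tails of every nonnegative linear functional of $x(T)$, without a limit or a prefactor (Section~\ref{sec:tail}).
\item We bound the relative error of $\hat x[y]$ in every compartment by means of two linear costate equations. The bound is at most $1/(\delta N)$ if each reading has a Poisson component of mean at least $N$ and each injected unit escapes counting with probability at least $\delta$ (Section~\ref{sec:rel}).
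\item We give a value iteration whose iterates all bound the conditional mean. Under bounds on the data and on the memory of the network, a window of fixed length suffices (Section~\ref{sec:vi}).
\item We identify a stochastic model for which the sparse Luenberger observer is the exact filter, and a limit in which the filter tends to the minimizer of a linear cost, provided that minimizer is unique (Section~\ref{sec:lin}).
\item We apply C1--C3 to an irrigation network whose gauges satisfy the noise constraint of~\cite{Source} (Section~\ref{sec:ex}).
\end{enumerate}

For a single reading, the core of C1 is Darroch's theorem that the mean and the mode of a sum of independent Bernoulli variables differ by at most one~\cite{Darroch}. With many readings, the same units compete to explain counts at different places and times, and errors could accumulate. The capacity inequalities that compare such probabilities with convex programs do lose a factor for each variable~\cite{Gurvits}; see~\cite{LM,DLP} for the relation between random tables and matrix scaling. We instead show that ratios of exact likelihoods are sub- and supersolutions of the deterministic costate equation, for all readings at once. Positivity then supplies a comparison principle.

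\subsection{Notation}
Inequalities, quotients, $\exp$ and $\log$ act elementwise, and $\circ$ is the elementwise product. We use $0/0=0$ and $0\log0=0$. The vector of ones is $\one$, the unit vectors are $e_j$, and $\mathbb N$ contains zero. For nonnegative arrays, $\KL(X,Y)$ is the sum of the entries of $X\circ\log(X/Y)-X+Y$. It is jointly convex, lower semicontinuous and nonnegative, and it vanishes only if $X=Y$.

\section{Problem Set Up}
Consider $n$ compartments and $m$ counters at times $t=0,\dots,T$. Let $F\in\R^{n\times n}_+$, $C\in\R^{m\times n}_+$ and $\ell\in\R^n_+$ be such that the columns of
\[
\Pi=\begin{bmatrix}F^\top&C^\top&\ell\end{bmatrix}^\top
\]
sum to one. The state $x(t)\in\mathbb N^n$ lists the number of units in each compartment. Between $t$ and $t+1$, each unit in compartment $i$ moves to compartment $k$ with probability $F_{ki}$, is absorbed by counter $j$ with probability $C_{ji}$, or is lost with probability $\ell_i$. Let $f(t)$ be the matrix of the numbers of these moves, with blocks $f^F(t)$ and $f^C(t)$ corresponding to $F$ and $C$. Then
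\begin{align}\label{dyn}
x(t)&=f^F(t-1)\one+u(t)+w(t), &&0\le t\le T,\notag\\
y(t)&=f^C(t)\one+v(t),\qquad f(t)^\top\one=x(t), &&0\le t<T,
\end{align}
where $f(-1)=0$. The input $u(t)\in\mathbb N^n$ consists of \emph{injected units}. The inflow $w(t)$ and the false counts $v(t)$ have Poisson entries with means $d(t)\in\R^n_+$ and $c\in\R^m_+$. All draws are independent given the past. Both $u(t)$ and $d(t)$ may be arbitrary known functions of $y(0),\dots,y(t-1)$.

\begin{rem}\label{rem:H}
Let $u(t+1)=H_1y(t)$ and $d(t+1)=H_2y(t)+d_0$, where $H_1,H_2\ge0$ and $H_1$ has integer entries. Put $H=H_1+H_2$. The mean state then follows a positive system with matrix $A=F+HC$, which may be unstable. As in~\cite{Source}, the noise depends on the state, and $H$ couples the process noise to the measurement noise. Conversely, let $A,C,H\ge0$ with $A-HC$ nonnegative and Schur stable. This is the discrete-time form of the Metzler and $H$-detectability conditions of~\cite{Source}. There is $\pi>0$ with $(A-HC)^\top\pi+C^\top\one<\pi$, so in the coordinates $\pi\circ x$ the triple $(A,C,H)$ arises from a model~\eqref{dyn}.
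\end{rem}

\begin{rem}\label{rem:tv}
The matrices, their dimensions and $c$ may depend on $t$. The proofs only require replacing powers of $F$ by products. A flow meter is a counter whose reading is injected downstream. A level gauge that detects each unit with a given probability is a counter whose reading is returned to the same compartment, in a step without transport.
\end{rem}

Fix a record $y=(y(0),\dots,y(T-1))$. This fixes $u$ and $d$. Every history with output $y$ has the same probability as in the open-loop system driven by these signals, so the two posteriors agree. \emph{From now on $u$ and $d$ are constants, also when $y$ is replaced by other readings.} Define
\begin{align}
\bar x(t)&=F\bar x(t-1)+d(t),\quad \bar x(-1)=0,\qquad b(t)=C\bar x(t)+c,\label{xbar}\\
p(t)&=F^\top p(t+1)+\ell,\quad p(T)=\one.\notag
\end{align}
Thus $b(t)$ is the mean of the Poisson component of $y(t)$, and $p_i(t)$ is the probability that a unit in compartment $i$ at time $t$ is not counted before $T$. The following assumption is in force throughout.

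\begin{ass}\label{ass}
$b(t)>0$ for $0\le t<T$, and $p_i(t)>0$ whenever $u_i(t)>0$.
\end{ass}

A \emph{flow with output $z$} is a nonnegative real solution $(x,f,w,v)$ of~\eqref{dyn} with $z$ in place of $y$.

\begin{prob}[Minimum energy estimation]\label{prob}
Given $z\ge0$, minimize
\begin{align}\label{energy}
J=\sum_{t=0}^{T-1}\Big[\KL\big(f(t),\Pi\diag x(t)\big)+\KL(v(t),c)\Big]+\sum_{t=0}^{T}\KL(w(t),d(t))
\end{align}
over the flows with output $z$.
\end{prob}

The final state of the minimizer is the \emph{minimum energy estimate} $\hat x[z]$. The \emph{cost-to-come} $V_z(\zeta)$ is the increase in the minimum caused by the additional constraint $x(T)=\zeta$. We compare these objects with the optimal estimates
\[
x^*(t)=\E[x(t)\mid y],\qquad x^*=x^*(T).
\]

\begin{rem}
Computing $x^*$ exactly is \#P-hard. Take a bipartite graph on compartments and counters, and let $T=1$, $u(0)=\one$, $u(1)=0$, $d=0$ and $c=y(0)=\one$. Let each unit choose uniformly between staying in place and the adjacent counters. The posterior is uniform on the matchings of the graph, and $x_i^*$ is the fraction that miss $i$. Deleting the compartments one at a time therefore counts the matchings, which is \#P-complete~\cite{Valiant}.
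\end{rem}

\section{Main Results}
\subsection{Costate Equation}
We first solve Problem~\ref{prob}. The solution has the forward--backward form familiar from Schr\"odinger bridges~\cite{Haasler}. A terminal weight $\alpha$ is included for use in Section~\ref{sec:tail}.

\begin{thm}\label{thm:sol}
Let $z\ge0$ and $\alpha\in\R^n$. The equations
\begin{subequations}\label{sys}
\begin{align}
h(t)&=F^\top h(t+1)+C^\top\lambda(t)+\ell, & h(T)&=\exp(\alpha),\label{sys:h}\\
\xi(t)&=F\xi(t-1)+d(t)+u(t)/h(t), & \xi(-1)&=0,\label{sys:xi}\\
\lambda(t)&=z(t)/(C\xi(t)+c)\label{sys:l}
\end{align}
\end{subequations}
have a unique solution with $\lambda\ge0$. Among the flows with output $z$, the function $J-\alpha^\top x(T)$ has a unique minimizer, and its state is $h(t)\circ\xi(t)$.
\end{thm}

We write $\lambda[z]$ for this $\lambda$ and $\hat x_\alpha[z]$ for the final state, so that $\hat x[z]=\hat x_0[z]$.

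The proofs use a static form of~\eqref{sys}. Label the injected units by $r$, with unit $r$ entering compartment $i_r$ at time $t_r$. Label the readings, that is, the pairs of a counter and a time, by a single index $j\ge1$. Let $P=(P_{rj})$ contain the probabilities that unit $r$ is absorbed in reading $j$. Put
\[
Q_r=\exp(\alpha)\circ F^{T-t_r}e_{i_r},\qquad P_{r0}=\one^\top Q_r+\PP(\text{unit $r$ is lost}),
\]
and let $P_0$ be the vector with entries $P_{r0}$. Assumption~\ref{ass} gives $P_0>0$, and $P_{r0}=p_{i_r}(t_r)$ if $\alpha=0$. By~\eqref{sys:h}, the numbers $g_r=h_{i_r}(t_r)$ satisfy $g=P_0+P\lambda$. By~\eqref{sys:xi}, the denominators in~\eqref{sys:l} form the vector
\[
D(g)=b+P^\top(\one/g).
\]
Hence solving~\eqref{sys} amounts to finding a fixed point $g>0$ of
\[
\T_z(g)=P_0+P\big(z/D(g)\big)
\]
and setting $\lambda=z/D(g)$. The next lemma uses a contraction argument of the kind found in~\cite{WL}.

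\begin{lem}\label{lem:fix}
Let $\Gamma\ge1$ satisfy $P_0+P(z/b)\le\Gamma P_0$. The map $\T_z$ preserves order, satisfies $P_0\le\T_z(g)\le\Gamma P_0$, and for $\kappa\ge1$ obeys
\begin{align}\label{contr}
\T_z(\kappa g)\le\kappa\T_z(g)-(\kappa-1)P_0\le\big(1+(\kappa-1)(1-\tfrac1\Gamma)\big)\T_z(g).
\end{align}
It has a unique fixed point $g[z]$. For $g>0$ and $\lambda\ge0$,
\begin{align}\label{comp}
g\le\T_z(g)\ \Rightarrow\ g\le g[z],\qquad
\lambda\circ D(P_0+P\lambda)\le z\ \Rightarrow\ \lambda\le\lambda[z].
\end{align}
Both implications also hold with all inequalities reversed.
\end{lem}
\begin{proof}
The map $D$ reverses order, $D(g)\ge b$ and $D(\kappa g)\ge D(g)/\kappa$. This gives the first claims and~\eqref{contr}. The iterates from $P_0$ are nondecreasing and bounded, so they converge to a fixed point. If two vectors are within a factor $\kappa$ of each other, \eqref{contr} shows that their $k$th iterates are within a factor $1+(\kappa-1)(1-1/\Gamma)^k$. Hence every orbit converges to that fixed point. If $g\le\T_z(g)$, the orbit of $g$ is nondecreasing, so $g\le g[z]$. For the second implication, put $g=P_0+P\lambda$. Then $g\le\T_z(g)$, and so $\lambda\le z/D(g)\le z/D(g[z])=\lambda[z]$. The reversed statements are proved in the same way.
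\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sol}]
Lemma~\ref{lem:fix} gives existence and uniqueness for~\eqref{sys}. Let $\omega(t)$ stack $h(t+1)$, $\lambda(t)$ and $1$, so that $h(t)=\Pi^\top\omega(t)$. Substitution in~\eqref{dyn} shows that
\begin{align}\label{cand}
f_{ki}=\Pi_{ki}\omega_k\xi_i,\qquad x=h\circ\xi,\qquad w=h\circ d,\qquad v=\lambda\circ c
\end{align}
is a flow with output $z$. It has finite energy. Define $\tilde J$ as in~\eqref{energy}, with $\Pi_{ki}$, $d$ and $c$ replaced by $\Pi_{ki}\omega_k/h_i$, $h\circ d$ and $\lambda\circ c$.

Consider any flow with output $z$ and finite energy. It sends nothing to a reading with $\lambda_j=0$, since there $z_j=0$. By backward induction, $h_i(t)=0$ implies $x_i(t)=0$. Thus every logarithm of zero below has coefficient zero and can be omitted. Up to constants independent of the flow,
\begin{align*}
J-\tilde J&=\sum_{t,k,i}f_{ki}\log\frac{\omega_k}{h_i}+\sum_t w^\top\log h+\sum_t v^\top\log\lambda\\
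&=\alpha^\top x(T)-\sum_t u^\top\log h+\sum_t z^\top\log\lambda,
\end{align*}
where the sum telescopes by~\eqref{dyn}. Therefore $J-\alpha^\top x(T)$ and $\tilde J\ge0$ differ by a constant. The condition $\tilde J=0$ determines the flow forward in time, and~\eqref{cand} satisfies it.
\end{proof}

In static form the estimate is
\begin{align}\label{xhat}
\hat x_\alpha[z]=\exp(\alpha)\circ\bar x(T)+\sum_r Q_r/g_r[z].
\end{align}

\subsection{Enclosure of the Optimal Filter}\label{sec:encl}
Let $y^\pm_j=y_j\pm1$ if $y_j\ge1$, and $y_j^\pm=0$ if $y_j=0$. The following is the main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, every record $y$ satisfies
\begin{align}\label{main}
\hat x[y^+]\le x^*\le\hat x[y^-].
\end{align}
More generally, let $h^\pm,\xi^\pm$ solve~\eqref{sys} with $z=y^\pm$ and $\alpha=0$. Then
\begin{align}\label{smooth}
h^-(t)\circ\xi^+(t)\le x^*(t)\le h^+(t)\circ\xi^-(t),\qquad 0\le t\le T.
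\end{align}
\end{thm}

\begin{rem}
The pair in~\eqref{main} is an interval observer for the optimal estimate. The record need not be typical, the population need not be large, and no mixing or stability condition is imposed.
\end{rem}

No unit is absorbed in a zero reading, and such readings have $\lambda_j[y^\pm]=0$. We therefore discard them and number the others $1,\dots,M$. For $a\in\mathbb Z^M$, let $Z(a)$ be the coefficient of $\zeta_1^{a_1}\cdots\zeta_M^{a_M}$ in
\begin{align}\label{gen}
\exp\Big(\sum_{j=1}^M b_j\zeta_j\Big)\prod_r\Big(P_{r0}+\sum_{j=1}^MP_{rj}\zeta_j\Big).
\end{align}
Let $Z_r(a)$ be the same coefficient with factor $r$ removed. Both are positive on $\mathbb N^M$ and zero elsewhere. Put $e_0=0$. Expanding factor $r$, and differentiating in $\zeta_j$, give respectively
\begin{align}
Z(a)&=\sum_{k=0}^MP_{rk}Z_r(a-e_k),\label{row}\\
(a_j+1)Z(a+e_j)&=b_jZ(a)+\sum_rP_{rj}Z_r(a).\label{col}
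\end{align}

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first is an instance of the classical path-switching inequalities for matchings; compare~\cite{HL}. We include the argument because it is essential that any index, and not only $0$, can play the role of $j$.

\begin{lem}\label{lem:exch}
Let $G$ be $Z$ or one of the $Z_r$. For $a\in\mathbb Z^M$ and $j,k,l\in\{0,\dots,M\}$,
\begin{align}\label{exch}
G(a+2e_j)\,G(a+e_k+e_l)\le G(a+e_j+e_k)\,G(a+e_j+e_l).
\end{align}
\end{lem}
\begin{proof}
The exponential in~\eqref{gen} is a coefficientwise limit of powers of affine functions with nonnegative coefficients. We may therefore assume that $G$ comes from a product of $\nu$ such factors, with coefficients again denoted by $P_{ri}$. Then $G$ sums the weights $\prod_rP_{r\sigma(r)}$ of the assignments $\sigma$ of factors to indices $0,\dots,M$ with prescribed multiplicities. Setting $a_0=\nu-2-\sum_{i\ge1}a_i$ puts index $0$ on the same footing as the others.

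If $j\in\{k,l\}$, then~\eqref{exch} is an equality. If $a_i<0$ for some $i\ne j$, its left side vanishes. Otherwise give each index $i\ne j$ a set of $a_i$ labeled slots, and let $S$ be their union. Take two further slots, $s$ belonging to $k$ and $s'$ belonging to $l$. A \emph{filling} of a set of slots places exactly one factor in each slot and sends all other factors to $j$. Let $U(\cdot)$ be the total weight of the fillings. We claim that
\begin{align}\label{slots}
U(S)\,U(S\cup\{s,s'\})\le U(S\cup\{s\})\,U(S\cup\{s'\}).
\end{align}

Let $\sigma$ fill $S$ and let $\tau$ fill $S\cup\{s,s'\}$. Put $r_1=\tau^{-1}(s)$, and continue with $r_{i+1}=\tau^{-1}(\sigma(r_i))$ until $\sigma(r_i)=j$. The step is injective and $r_1$ is not in its range, so the chain has no repetition and ends. Exchange $\sigma$ and $\tau$ on the chain. This gives fillings $\sigma'$ of $S\cup\{s\}$ and $\tau'$ of $S\cup\{s'\}$ with the same product of weights. The chain is recovered from $r_1=\sigma'^{-1}(s)$ and $r_{i+1}=\sigma'^{-1}(\tau'(r_i))$. Hence the operation is injective, which proves~\eqref{slots}.

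Each $U$ in~\eqref{slots} is the corresponding $G$ in~\eqref{exch}, multiplied by the factorials of the numbers of slots of the indices $i\ne j$. For $k\ne l$ these factorials cancel. For $k=l$ they leave the factor $(a_k+2)/(a_k+1)\ge1$ on the left. In both cases~\eqref{exch} follows.
\end{proof}

The second lemma compares the multipliers $\lambda[y^\pm]$ with the likelihood ratios
\[
\mu_j=\frac{Z(y-e_j)}{Z(y)},\qquad \mu^r_j=\frac{Z_r(y-e_j)}{Z_r(y)},\qquad \bar\mu_j=\frac{Z(y)}{Z(y+e_j)}.
\]
By~\eqref{row},
\begin{align}\label{chi}
\chi_r:=Z(y)/Z_r(y)=(P_0+P\mu^r)_r.
\end{align}

\begin{lem}\label{lem:ratio}
For every $\alpha$ we have $\lambda[y^-]\le\mu\le\bar\mu\le\lambda[y^+]$, and $\mu\le\mu^r\le\bar\mu$ for all $r$.
\end{lem}
\begin{proof}
\emph{Step 1: removing a unit.} Apply~\eqref{exch} with $a=y-e_j-e_k$ and the index triples $(0,j,k)$ and $(j,k,0)$. This gives
\begin{align*}
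Z_r(y-e_j-e_k)Z_r(y)&\le Z_r(y-e_k)Z_r(y-e_j),\\
Z_r(y+e_j-e_k)Z_r(y-e_j)&\le Z_r(y-e_k)Z_r(y).
\end{align*}
Multiply by $P_{rk}$, sum over $k=0,\dots,M$ and use~\eqref{row}. The results are $\mu_j\le\mu^r_j$ and $\mu^r_j\le\bar\mu_j$. The triple $(j,0,0)$ shows that $Z$ is log-concave in each coordinate, and in particular $\mu\le\bar\mu$.

\emph{Step 2: $\bar\mu$ is a subsolution for $y^+$.} By~\eqref{col} at $a=y$, \eqref{chi} and Step~1,
\[
y_j+1=\bar\mu_jD_j(\chi)\ge\bar\mu_jD_j(P_0+P\bar\mu).
\]
Hence $\bar\mu\le\lambda[y^+]$ by~\eqref{comp}.

\emph{Step 3: $\mu$ is a supersolution for $y^-$.} Put $g=P_0+P\mu$. By~\eqref{row},
\[
Z(y)g_r=\sum_{k=0}^MP_{rk}Z(y-e_k)=\sum_{k,l=0}^MP_{rk}P_{rl}Z_r(y-e_k-e_l).
\]
Inequality~\eqref{exch} with $a=y-2e_j-e_k-e_l$ reads
\[
Z_r(y-e_k-e_l)Z_r(y-2e_j)\le Z_r(y-e_j-e_k)Z_r(y-e_j-e_l).
\]
Summing it with weights $P_{rk}P_{rl}$ gives
\[
Z(y)g_rZ_r(y-2e_j)\le Z(y-e_j)^2 .
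\]
Also $Z(y)Z(y-2e_j)\le Z(y-e_j)^2$ by log-concavity. Insert both bounds in~\eqref{col} at $a=y-2e_j$, divided by $Z(y-e_j)>0$:
\[
y_j-1=b_j\frac{Z(y-2e_j)}{Z(y-e_j)}+\sum_rP_{rj}\frac{Z_r(y-2e_j)}{Z(y-e_j)}\le\mu_jD_j(g).
\]
Hence $\mu\ge\lambda[y^-]$ by the reversed form of~\eqref{comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Classify the units of the inflow $w$ by their complete paths. The numbers in the classes are independent Poisson variables~\cite{Kingman}. Together with $v$, they contribute independent Poisson counts with means $b_j$ to the readings and $\bar x_i(T)$ to the final state. Consequently, up to a factor independent of $\alpha$,
\[
\E\big[\exp(\alpha^\top x(T))\mid y\big]\ \propto\ \exp\big((\exp(\alpha)-\one)^\top\bar x(T)\big)\,Z(y).
\]
Let $x^*_\alpha$ be the gradient of the logarithm of the left side, so that $x^*_0=x^*$. Since $\nabla_\alpha P_{r0}=Q_r$ and $\partial Z/\partial P_{r0}=Z_r$,
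\[
x^*_\alpha=\exp(\alpha)\circ\bar x(T)+\sum_rQ_r/\chi_r.
\]
Lemma~\ref{lem:ratio} and~\eqref{chi} give $g[y^-]\le\chi\le g[y^+]$. Comparison with~\eqref{xhat} yields
\begin{align}\label{tilted}
\hat x_\alpha[y^+]\le x^*_\alpha\le\hat x_\alpha[y^-]\qquad\text{for all }\alpha\in\R^n,
\end{align}
which contains~\eqref{main}.

For~\eqref{smooth}, let $\alpha=0$. Let $h(t;\lambda)$ solve~\eqref{sys:h} for a given $\lambda$, extended by zero to the discarded readings. Thus $h_i(t;\lambda)$ sums the probabilities of the paths from compartment $i$ at time $t$, weighted by $\lambda_j$ if they end in reading $j$ and by one if they are not counted.

Conditioning on $y$ multiplies the probability of a path of unit $r$ by $Z_r(y-e_j)/Z(y)=\mu^r_j/\chi_r$ if it ends in reading $j$, and by $1/\chi_r$ if it is not counted. It multiplies the mean size of a Poisson class by $\mu_j$ and by one in the same two cases, because $\E[X\varphi(X)]=\E[X]\,\E[\varphi(X+1)]$ for a Poisson variable $X$. Summing over the paths through each compartment at time $t$ gives
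\[
x^*(t)=h(t;\mu)\circ\bar x(t)+\sum_{r:\,t_r\le t}h(t;\mu^r)\circ F^{t-t_r}e_{i_r}/\chi_r .
\]
Now~\eqref{smooth} follows from Lemma~\ref{lem:ratio}, since $h(t;\lambda)$ is nondecreasing in $\lambda$ and $\xi^\pm(t)=\bar x(t)+\sum_{t_r\le t}F^{t-t_r}e_{i_r}/g_r[y^\pm]$.
\end{proof}

The next example shows that neither shift can be replaced by a smaller constant.

\begin{exmp}\label{ex:sharp}
Let $T=m=1$, $d=0$, $u(1)=0$ and $y\ge1$. First take $n=1$, $u(0)=1$, $F=\delta\in(0,1)$, $C=1-\delta$ and $c=N$. With $\eta=(1-\delta)/(\delta N)$,
\begin{align}\label{scalar}
1/x^*=1+\eta y,\qquad 1/\hat x[z]=1+\eta\,(z-1+\hat x[z]).
\end{align}
Thus $\hat x[z]\le x^*$ exactly when $z\ge y+1-x^*$, and $x^*$ can be arbitrarily small.

Next take $n=2$, $u(0)=[y\ \ 1]^\top$, $F=\diag(\frac12,1-\epsilon)$, $C=[\frac12\ \ \epsilon]$ and $c=\epsilon$. Let $r$ be the unit in the second compartment. Then $x_2^*\le\hat x_2[z]$ exactly when $\lambda[z]\le\mu^r$. As $\epsilon\to0$, we have $\mu^r\to y$, and $\lambda[z]\to z/(y-z)$ for $z<y$. So the upper bound fails for small $\epsilon$ whenever $0<y-z<y/(y+1)$, and $y$ can be arbitrarily large.
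\end{exmp}

\subsection{Posterior Tail Bounds}\label{sec:tail}
In~\cite{Hijab} the cost-to-come describes the posterior in a small-noise limit. Here the corresponding upper bounds for half-spaces hold with no limit, once the readings are shifted.

\begin{thm}\label{thm:tail}
For every record $y$, every $a\in\R^n_+$ and every $\kappa\in\R$,
\begin{align*}
\PP\big(a^\top x(T)\ge\kappa\mid y\big)&\le\exp\Big(-\inf_{a^\top\zeta\ge\kappa}V_{y^-}(\zeta)\Big),\\
\PP\big(a^\top x(T)\le\kappa\mid y\big)&\le\exp\Big(-\inf_{a^\top\zeta\le\kappa}V_{y^+}(\zeta)\Big).
\end{align*}
\end{thm}

\begin{rem}
Each exponent is computed by convex programming. The theorem thus certifies, for instance, the posterior probability that a group of compartments exceeds its capacity.
\end{rem}

\begin{proof}
Put
\[
\Lambda^*(\tau)=\log\E\big[\exp(\tau a^\top x(T))\mid y\big],\qquad
\Lambda_z(\tau)=\sup_\zeta\big[\tau a^\top\zeta-V_z(\zeta)\big].
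\]
Both vanish at zero. By Theorem~\ref{thm:sol}, $\Lambda_z$ is finite and convex, with subgradient $a^\top\hat x_{\tau a}[z]$ at $\tau$. The derivative of $\Lambda^*$ is $a^\top x^*_{\tau a}$. Since $a\ge0$, integrating~\eqref{tilted} gives $\Lambda^*(\tau)\le\Lambda_{y^-}(\tau)$ for $\tau\ge0$ and $\Lambda^*(\tau)\le\Lambda_{y^+}(\tau)$ for $\tau\le0$. By Markov's inequality,
\[
-\log\PP\big(a^\top x(T)\ge\kappa\mid y\big)\ge\sup_{\tau\ge0}\big[\tau\kappa-\Lambda_{y^-}(\tau)\big].
\]
Let $I(\kappa)=\inf\{V_{y^-}(\zeta):a^\top\zeta\ge\kappa\}$. The sublevel sets of $J$ are compact, because a bound on $J$ bounds $w$ and hence the whole flow. So $I$ is convex and lower semicontinuous, and it vanishes for $\kappa\le0$. Its convex conjugate equals $\Lambda_{y^-}(\tau)$ for $\tau\ge0$ and $+\infty$ for $\tau<0$. By the Fenchel--Moreau theorem, the supremum above is $I(\kappa)$. The second bound follows in the same way from $\tau\le0$.
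\end{proof}

\subsection{Accuracy Independent of the Network Size}\label{sec:rel}
We next bound the width of the enclosure. Let $q$ solve the linear costate equation
\[
q(t)=F^\top q(t+1)+C^\top\big(\one/b(t)\big),\qquad q(T)=0 .
\]

\begin{thm}\label{thm:rel}
Let $\eta\ge0$ satisfy $q_i(t)\le\eta\,p_i(t)$ whenever $u_i(t)>0$. Then
\begin{align}\label{rel}
\frac{\hat x[y]}{1+\eta}\le\hat x[y^+]\le x^*\le\hat x[y^-]\le(1+\eta)\,\hat x[y].
\end{align}
If $b(t)\ge N\one$ for all $t<T$, and $p_i(t)\ge\delta$ whenever $u_i(t)>0$, one may take $\eta=1/(\delta N)$. If one $\eta$ is valid for all records and $\E x_i(T)^2<\infty$, then
\begin{align}\label{mse}
\E\big(x_i(T)-\hat x_i[y]\big)^2\le\E\big(x_i(T)-x_i^*\big)^2+\eta^2\,\E x_i(T)^2 .
\end{align}
\end{thm}
\begin{proof}
Since $q_{i_r}(t_r)=\sum_jP_{rj}/b_j$, the hypothesis is $P(\one/b)\le\eta P_0$. Let $0\le z\le z'\le z+\one$ and $g=g[z]$. By $D\ge b$ and~\eqref{contr},
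\[
\T_{z'}\big((1+\eta)g\big)\le\T_z\big((1+\eta)g\big)+P(\one/b)\le(1+\eta)g-\eta P_0+\eta P_0 .
\]
Lemma~\ref{lem:fix} gives $g[z']\le(1+\eta)g[z]$, so $\hat x[z]\le(1+\eta)\hat x[z']$ by~\eqref{xhat}. Applying this to $(y^-,y)$ and $(y,y^+)$ and using Theorem~\ref{thm:main} proves~\eqref{rel}. The choice $\eta=1/(\delta N)$ is valid because $\sum_jP_{rj}\le1$. Finally, \eqref{rel} implies $|\hat x[y]-x^*|\le\eta x^*$. Orthogonality of the conditional mean and Jensen's inequality then give~\eqref{mse}.
\end{proof}

\begin{rem}
The order in $\eta$ is optimal. In~\eqref{scalar} we have $\eta=q(0)/p(0)$ and $\hat x[y]/x^*=1+\eta\,\hat x[y](1-\hat x[y])$. For $y=1/\eta\to\infty$ this is $1+\eta/4+o(\eta)$.
\end{rem}

\subsection{Value Iteration and Moving Horizon}\label{sec:vi}
A \emph{sweep} solves~\eqref{sys:h} and~\eqref{sys:xi} with $\alpha=0$ and the current $\lambda$, and then updates $\lambda$ by~\eqref{sys:l}. If $\Pi$ has $s$ nonzero entries, a sweep takes $O(T(s+m))$ arithmetic operations, whatever the number of units. In this subsection, let $K\ge1$ and $\delta\in(0,1]$ satisfy $y^+\le Kb$, and $p_i(t)\ge\delta$ whenever $u_i(t)>0$. Lemma~\ref{lem:fix} then applies with $\Gamma=K/\delta$ to every $z\le y^+$.

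\begin{thm}\label{thm:vi}
Run the sweeps for $z=y^-$ from $\lambda=0$, and for $z=y^+$ from $\lambda=y^+/b$. Let $\xi_k^-$ and $\xi_k^+$ be the values of $\xi(T)$ after $k$ updates of $\lambda$, and let $\epsilon_k=\Gamma(1-1/\Gamma)^k$. For all $k\ge0$,
\[
\frac{\hat x[y^+]}{1+\epsilon_k}\le\xi_k^+\le x^*\le\xi_k^-\le(1+\epsilon_k)\,\hat x[y^-].
\]
\end{thm}
\begin{proof}
A sweep applies $\T_z$ to $g=P_0+P\lambda$, and $\xi(T)=\bar x(T)+\sum_rQ_r/g_r$. The first run starts below $g[y^-]$ and the second above $g[y^+]$, each within a factor $\Gamma$ of its fixed point. The orderings persist because $\T_z$ preserves order. By~\eqref{contr}, the factor is at most $1+\epsilon_k$ after $k$ steps. Theorem~\ref{thm:main} completes the proof.
\end{proof}

Let $\hat x^W$ be the estimate for $z=y$ obtained after setting $u(t)=0$ for $t<T-W$. To compute it, one only needs the inputs and readings from time $T-W$ onward and the vector $\bar x(T-W)$, which~\eqref{xbar} updates recursively.

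\begin{thm}\label{thm:mh}
Let $0<\epsilon<1$ and let $L\ge1$ be an integer such that
\begin{align}\label{memory}
\sum_{\tau<t-L}F^{t-\tau}\big(u(\tau)/p(\tau)\big)\le\epsilon\,\bar x(t),\qquad 0\le t\le T.
\end{align}
If $W=L\big(1+\lceil\Gamma\log(\Gamma/\epsilon)\rceil\big)$, then $\hat x^W\le\hat x[y]\le(1+\epsilon)\hat x^W$.
\end{thm}

\begin{rem}
Suppose $u(t)\le K\bar x(t)$ and $F\bar x(t)\le\varrho\,\bar x(t+1)$ for some $\varrho<1$. Then~\eqref{memory} holds as soon as $\Gamma\varrho^{L+1}\le\epsilon(1-\varrho)$. For fixed $K$, $\delta$ and $\varrho$, the window has length $O(\log^2(1/\epsilon))$, independently of $n$ and $T$.
\end{rem}

\begin{proof}
Let $g=g[y]$. Let $g^W$ and $D^W$ be the fixed point and the denominator map of the retained units. Removing units decreases $D$, so the restriction of $g$ is a subsolution of the reduced problem. Hence $g_r\le g_r^W$ for the retained units, and $\hat x^W\le\hat x[y]$.

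Put $\tau_l=T-W+lL$. Let $\kappa_l$ be the maximum of one and the ratios $g^W_r/g_r$ with $t_r\ge\tau_l$. Then $\kappa_0\le\Gamma$. Consider a reading $j$ at time $\tau_{l+1}$ or later. By~\eqref{memory} and $g\ge P_0$, the units with $t_r<\tau_l$ contribute at most $\epsilon b_j$ to $D_j(g)$. Therefore $D_j(g)\le\kappa D^W_j(g^W)$, where $\kappa=\max\{1+\epsilon,\kappa_l\}$. A unit with $t_r\ge\tau_{l+1}$ reaches only such readings, so $g^W_r-P_{r0}\le\kappa(g_r-P_{r0})$. Since $g\le\Gamma P_0$,
\[
\kappa_{l+1}-1\le(1-1/\Gamma)\max\{\epsilon,\kappa_l-1\}.
\]
For $l=\lceil\Gamma\log(\Gamma/\epsilon)\rceil$ this gives $\kappa_l\le1+\epsilon$, and $\tau_l=T-L$. In~\eqref{xhat}, the units with $t_r<T-L$ contribute at most $\epsilon\bar x(T)$, by~\eqref{memory}. Each other unit contributes at most $(1+\epsilon)Q_r/g_r^W$. Adding these bounds proves the claim.
\end{proof}

\subsection{Relation to Linear Costs}\label{sec:lin}
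The two features of~\cite{Source}, the sparse Luenberger observer and the linear cost, appear here in different regimes.

Suppose first that $u=0$ and $d(t+1)=Hy(t)+d_0$, and put $A=F+HC$. Both sides of~\eqref{main} then equal $\bar x(T)$, and~\eqref{xbar} becomes
\[
\bar x(t+1)=A\bar x(t)+d_0+H\big(y(t)-C\bar x(t)\big).
\]
So when counts produce Poisson offspring, the observer with gain $H$ is the exact filter. This case also follows directly from Poisson thinning~\cite{Kingman}.

The linear cost appears when disturbances are rare. Fix $u$ and $y$. Let $\psi\in\R^n$ and $\theta\in\R^m$ be positive. Let $\Psi$ have the size of $\Pi$, entries in $[0,\infty]$ and a zero in each column. For $\beta>0$ set
\[
\Pi_{ki}=\frac{\exp(-\beta\Psi_{ki})}{\sum_l\exp(-\beta\Psi_{li})},\qquad d=\exp(-\beta\psi),\qquad c=\exp(-\beta\theta),
\]
and define the linear energy
\[
J_1=\sum_{t,k,i}\Psi_{ki}f_{ki}(t)+\sum_t\psi^\top w(t)+\sum_t\theta^\top v(t),
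\]
with moves of infinite cost excluded. The following is a zero-temperature limit of a standard kind; compare~\cite{CSM}.

\begin{prop}
Suppose $J_1$ has a unique minimizer among the flows with output $y$. Then $x^*$ and $\hat x[y]$ both converge to its final state as $\beta\to\infty$.
\end{prop}
\begin{proof}
The constraints~\eqref{dyn} are node balances of a network with integer data, so the unique minimizer $\varphi_1$ is integer. Up to a common factor, an integer flow $\varphi$ has probability
\[
B(\varphi)\exp(-\beta J_1(\varphi))\prod_{i,\,t<T}S_i^{-x_i(t)}.
\]
Here $S_i\in[1,n+m+1]$ is the denominator of column $i$ of $\Pi$, and $B(\varphi)$ is the product of the multinomial coefficients of the moves, divided by the factorials of the entries of $w$ and $v$. For given $w$ and $v$, these products of multinomial coefficients sum to at most $(n+m+1)^{T\nu}$, where $\nu$ is the total number of units. Hence $\sum_\varphi B(\varphi)(1+\|\varphi\|)<\infty$. After division by the probability of $\varphi_1$, dominated convergence gives the limit of $x^*$.

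The difference $J-\beta J_1$ is bounded above at $\varphi_1$, uniformly in $\beta$. It is also uniformly bounded below on flows with output $y$: the terms $f_{ki}\log(f_{ki}/x_i)$ sum to at least $-T\nu\log(n+m+1)$, the terms $w_i\log w_i-w_i$ grow superlinearly, and $v\le y$. So the minimizer of $J$ satisfies $J_1\le J_1(\varphi_1)+O(1/\beta)$. The sublevel sets of $J_1$ are compact, and this minimizer therefore converges to $\varphi_1$.
\end{proof}

\section{Example: Irrigation network}\label{sec:ex}
We consider a lossy stochastic version of the canal in~\cite{Source}. It has $n$ sections in a line and is initially empty. In each period, every unit of water leaks with probability $\gamma\in(0,1)$. Otherwise it stays or moves to an adjacent section, according to a symmetric transition matrix. Each section then receives a Poisson inflow of mean $N\ge1$. Finally, every second section is read by a gauge that counts each unit twice with probability $\rho\in(0,1)$, and once otherwise. A section with volume $x$ thus reports
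\[
y=x+v,\qquad v\sim\mathrm{Binomial}(x,\rho).
\]
Every realization satisfies the constraint $0\le v\le x$ of~\cite{Source}. We estimate the volumes just after an inflow, from all earlier readings.

These gauges are not counters in the sense of~\eqref{dyn}, but for a fixed record they can be replaced by counters. For a reading $y$, the likelihood of the volume $x=y-v$ is $(1-\rho)^y\binom{y-v}{v}\vartheta^v$, where $\vartheta=\rho/(1-\rho)^2$. The zeros of the Chebyshev polynomial of the second kind give the factorization
\[
\sum_v\binom{y-v}{v}(\vartheta\zeta)^v=\prod_{l=1}^{\lfloor y/2\rfloor}(1+o_l\zeta),\qquad o_l=4\vartheta\cos^2\frac{l\pi}{y+1}.
\]
The likelihood is therefore proportional to the probability of $y-x$ successes in independent trials with odds $o_l$.

Replace the gauge by the following step, during which ungauged sections do not change.
\begin{enumerate}[(i)]
\item All units in the section are absorbed by a counter with reading $y$ and no false counts.
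\item For each $l$, one unit is injected into an auxiliary compartment. It enters the same counter with odds $o_l$, and otherwise enters the section.
\item After the step, $\lceil y/2\rceil$ units are injected into the section.
\end{enumerate}
If the section held $x$ units, exactly $y-x$ auxiliary units must be counted. The section is then left with $\lfloor y/2\rfloor-(y-x)+\lceil y/2\rceil=x$ units. The step thus preserves the volume and weights it by the correct likelihood. The resulting network is of the form~\eqref{dyn}, in the sense of Remark~\ref{rem:tv}, and it has the same posterior for the volumes.

\begin{cor}
For every number of sections, every number of periods and every record, Theorems~\ref{thm:main} and~\ref{thm:tail} apply to this network, and~\eqref{rel} holds with
\[
\eta=\frac{1}{\gamma N}\Big(\frac{1+\rho}{1-\rho}\Big)^2 .
\]
In each section, the mean square error of $\hat x[y]$ is at most $1+2\eta^2N/\gamma^2$ times the least error attainable by any estimator.
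\end{cor}
\begin{proof}
Every reading follows an inflow, so $b\ge N\one$. A unit in a section just after a reading has $p\ge\gamma$ and $q\le1/N$. An auxiliary unit has $p>0$ and
\[
q/p\le(o_l+1)/(\gamma N)\le(4\vartheta+1)/(\gamma N)=\eta .
\]
Thus Assumption~\ref{ass} and the hypothesis of~\eqref{rel} hold for each record, and~\eqref{mse} follows from~\eqref{rel} as before. Each volume is Poisson with mean at most $N/\gamma$, so $\E x_i(T)^2\le2N^2/\gamma^2$. The last inflow is independent of everything before it, so the least mean square error is at least $N$.
\end{proof}

For fixed $\gamma$ and $\rho$, the ratio of the errors is $1+O(1/N)$, uniformly in the length of the canal and in time. For $\gamma=0.25$, $\rho=0.2$ and $N=10^4$, the estimate of every section, gauged or not, is within $0.09\%$ of its conditional mean on every record.

\section{Conclusions}
Under Assumption~\ref{ass}, the optimal filter of a compartmental network observed by counters is enclosed by two minimum energy estimates whose data differ from the record by one count per reading. The same two problems bound the posterior tails. Their solution uses only vector recursions with the sparsity of the network. When the Poisson components of the readings are large and the escape probabilities are bounded below, the enclosure is narrow in every compartment, whatever the size of the network.

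Several cases are not covered. The proofs need units that move independently and reproduce only through the counters, which excludes unobserved branching and nonlinear infection rates. A counter that pools several compartments cannot return each unit to its own origin. A shift of one is coarse when most readings are zero or one, as with individual event times. Finally, the enclosure concerns the relative entropy~\eqref{energy}, and the purely linear cost is reached only as a limit.

\begin{thebibliography}{99}
\bibitem{CSM} R.~Cominetti and J.~San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Programming}, 67:169--187, 1994.
\bibitem{Darroch} J.~N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35:1317--1321, 1964.
\bibitem{DLP} D.~Duan, H.~Lyu, and W.~Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616, 2026.
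\bibitem{Source} A.~Gurpegui Ram\'on. $L_1$ minimum energy estimation of positive systems. arXiv preprint, October 2026.
\bibitem{Gurvits} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.}, 15:R66, 2008.
\bibitem{Haasler} I.~Haasler, A.~Ringh, Y.~Chen, and J.~Karlsson. Estimating ensemble flows on a hidden Markov chain. arXiv:1905.09119, 2019.
\bibitem{HL} O.~J. Heilmann and E.~H. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.}, 25:190--232, 1972.
\bibitem{Hijab} O.~Hijab. Asymptotic Bayesian estimation of a first order equation with small diffusion. \emph{Ann. Probab.}, 12:890--902, 1984.
\bibitem{JS} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM J. Comput.}, 18:1149--1178, 1989.
\bibitem{Kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.
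\bibitem{KR} V.~Krishnamurthy and C.~R. Rojas. Reduced complexity filtering with stochastic dominance bounds: a convex optimization approach. arXiv:1407.0738, 2014.
\bibitem{LM} H.~Lyu and S.~Mukherjee. Large random matrices with given margins. arXiv:2407.14942, 2024.
\bibitem{Mascherpa} M.~Mascherpa, V.~Moln\"o, C.~S. Kalles{\o}e, and J.~Karlsson. A proximal approach to the Schr\"odinger bridge problem with incomplete information and application to contamination tracking in water networks. arXiv:2604.06078, 2026.
\bibitem{Mortensen} R.~E. Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.}, 2:386--394, 1968.
\bibitem{Ohlin} D.~Ohlin, A.~Rantzer, and E.~Tegling. Positive observers revisited. arXiv:2603.22924, 2026.
\bibitem{RvH} P.~Rebeschini and R.~van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.}, 25:2809--2866, 2015.
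\bibitem{Valiant} L.~G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.}, 8:410--421, 1979.
\bibitem{Whitehouse} M.~Whitehouse, N.~Whiteley, and L.~Rimella. Consistent and fast inference in compartmental models of epidemics using Poisson approximate likelihoods. arXiv:2205.13602, 2022.
\bibitem{Willems} J.~C. Willems. Deterministic least squares filtering. \emph{J. Econometrics}, 118:341--373, 2004.
\bibitem{WL} J.~L. Williams and R.~A. Lau. Approximate evaluation of marginal association probabilities with belief propagation. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 50, 2014. arXiv:1209.6299.
\end{thebibliography}
\end{document}
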